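# Two Repetitions Suffice to Sketch the Period of a Bounded Integer Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times must a pattern repeat before a linear sketch of sublinear size can recognize it? For integer signals of length $n$ with polynomially bounded entries, the answer is two. We give a one-pass turnstile algorithm that finds every period $p\le n/2$, whether or not $p$ divides $n$, using $\tilde O(n^{1-c})$ bits. The constant $c>0$ depends on the polynomial bound, and the space is $O(n^{0.99})$ for entries of magnitude at most $n^{1/4}$. For entries of magnitude at most $M$, we also $(1+\epsilon)$-approximate the $\ell_2$ distance to $p$-periodicity for all $p\le n/2$ at once, using $O(\epsilon^{-2}M^2n^{0.997})$ bits. In the other direction, fix $\alpha>1$. A linear sketch that decides whether a binary signal has a period at most $n/\alpha$ needs $\Omega(n)$ bits if $\alpha<2$, $\Omega(\sqrt n)$ bits if $\alpha<3$, and $n^{\Omega(1)}$ bits in every case. Our main tool recovers a coordinate of a vector from small sketches of its cyclic shifts by $q$ and $2q$, where $q$ is revealed only after sketching.

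## 1 Introduction

A signal $\mathbf a=(a_0,\dots,a_{n-1})$ has *period* $p$ if $a_{i+p}=a_i$ for $0\le i<n-p$. It then consists of $n/p$ repetitions of a pattern, the last of which may be incomplete. We write $\operatorname{period}(\mathbf a)$ for the least period and $\mathrm D_p(\mathbf a)$ for the $\ell_2$ distance to the nearest real signal with period $p$.

Crouch and McGregor [6] studied these quantities in the *turnstile* model, where $\mathbf a$ is built by additive updates in any order. Their algorithms are *linear sketches*: they store a linear image of $\mathbf a$, so summaries made at different sites can be added. In polylogarithmic space they approximate $\mathrm D_p(\mathbf a)$ when $p$ is fixed in advance, and they compute $\operatorname{period}(\mathbf a)$ when it divides $n$. They leave open the case of an unknown period with an incomplete last repetition.

We ask *how many repetitions are needed before any polynomial saving in space is possible*. For $\alpha>1$, let $\mathrm{Rep}_\alpha$ be the problem of deciding whether $\operatorname{period}(\mathbf a)\le n/\alpha$. One test per candidate period takes $\tilde O(n/\alpha)$ bits, which saves nothing for constant $\alpha$.

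There is a reason to suspect that no constant suffices. To confirm a period $p$, the algorithm must check that $a_0$ equals the common value of $a_p,a_{2p},\dots$. It learns $p$ only at the end, and reading a coordinate at a position named after sketching takes linear space. A second copy of that coordinate, at an equally unknown position, would seem to be no help. We show that it does help, because the *neighborhoods* of the two positions are also equal.

### 1.1 Our Results and Related Work

Our main result (Theorem 2) is a linear sketch of $\tilde O(n^{1-c})$ bits that finds all periods $p\le n/2$ of an integer signal with $|a_i|\le n^C$. Here $C$ is any constant and $c=\Omega(1/\log(C+2))$. For $C=1/4$ the size is $O(n^{0.99})$. We know of no earlier sublinear turnstile algorithm for $\mathrm{Rep}_\alpha$ at any constant $\alpha$, even on binary signals.

Our second result (Theorem 3) allows noise. For integer signals with $|a_i|\le M$, a sketch of $O(\epsilon^{-2}M^2n^{0.997})$ bits $(1+\epsilon)$-approximates $\mathrm D_p(\mathbf a)$ for all $p\le n/2$. This is sublinear when $M/\epsilon$ is at most a small power of $n$. Both algorithms have polynomial update and decoding time. The hidden constants are very large.

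We finish with lower bounds (Theorem 4). A linear sketch for $\mathrm{Rep}_2$ needs $\Omega(\sqrt n)$ bits, and polynomial space remains necessary for every constant $\alpha$. Thus the polylogarithmic exact algorithm of [6] has no extension to incomplete repetitions that also detects when no short period exists. These bounds do not apply under a promise that a short period exists, or to the additive-error problem of [6, Sect. 3.3]. For $\alpha<2$ the bound is $\Omega(n)$, so two repetitions is the exact threshold. That case is essentially the known lower bound of Ergün, Jowhari and Sağlam [10].

In the *time-series* model, where coordinates arrive in order, $\mathrm{Rep}_2$ takes only $O(\log^2n)$ bits [10]. Extensions to mismatches appear in [8, 9]. These algorithms rely on the order of arrival. Sketches for cyclic shifts were improved by Andoni et al. [4] and, without linearity, by Golan et al. [11]. There the whole signal is rotated, so the difficulty with its ends does not arise.

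Our construction borrows the idea of sharing a low-degree polynomial between two parties, from protocols for the Sum-Index problem [3, 5, 15] and from private information retrieval with derivatives [17]. In those protocols each party knows the unshifted data. A sketch sees only a shifted copy and does not know the shift, which leads us to work in the Fourier domain. Obtaining low rank from a polynomial in the inner product of typical digit vectors follows Alman and Williams [1]; see also Dvir and Liu [7]. Treating large and small distances separately is standard in approximate pattern matching, and was recently combined with Fourier sampling by Uznański [16].

*Notation.* Let $[n]=\{0,\dots,n-1\}$ and $e(x)=e^{2\pi\mathrm i x}$. The cyclic shift of $\mathbf y\in\mathbb C^N$ is given by $\mathrm{CS}_s(\mathbf y)_i=y_{(i+s)\bmod N}$. We write $I[\cdot]$ for an indicator, and $\tilde O$ hides polylogarithmic factors.

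*Precision.* Updates are integers and all intermediate values are polynomially bounded. The final signal satisfies $|a_i|\le M$, where $1\le M\le n^C$. The parameters are known in advance and $n$ is sufficiently large. Space is measured in bits, and our upper bounds include the random bits.

## 2 Fourier Preliminaries and Cyclic Shifts

In this section we recover $y_0$ from sketches of $\mathrm{CS}_q(\mathbf y)$ and $\mathrm{CS}_{2q}(\mathbf y)$. We normalize the Fourier transform so that

$$y_i=\sum_{k\in[N]}Y_k\,e(ik/N).$$

Then $y_0=\sum_kY_k$, and $\sum_k|Y_k|\le\|\mathbf y\|_2$ by Parseval and Cauchy–Schwarz. A shift by $s$ multiplies $Y_k$ by $e(sk/N)$. We therefore seek an approximation

$$1\approx F_1(\xi)e(q\xi)+F_2(\xi)e(2q\xi)$$

in which $F_1,F_2$ come from a space of small dimension that does not depend on $q$.

### 2.1 Extrapolating from Two Harmonics

**Lemma 1.** *For every $X\ge0$ and integer $R\ge0$, there are complex polynomials $A_1,A_2$ of degree at most $R$ such that*

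$$\left|1-A_1(x)e^{2\mathrm ix}-A_2(x)e^{4\mathrm ix}\right|\le2(1+3X)\,e^{0.7145X-R/2}\qquad\text{for all }x\in[-X,X].$$

*Moreover, $|A_j(x)|\le e^{O(1+R+X+|x|)}$ for all real $x$.*

*Proof.* Fix $x\in[-X,X]$. For $\lambda\in\mathbb C$, put $\mu=\sqrt{1+\lambda^2}$ and

$$G(\lambda)=\cos(x\mu)-3\mathrm i\,\frac{\sin(x\mu)}{\mu}.$$

This expression is even in $\mu$, so $G$ is an even entire function of $\lambda$. Also $G(\sqrt8)=e^{-3\mathrm ix}$.

The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ gives $|\operatorname{Im}\mu|\le|\operatorname{Im}\lambda|$. Since $|\cos z|\le e^{|\operatorname{Im}z|}$ and $\sin(x\mu)/\mu=\int_0^x\cos(t\mu)\,dt$, we have

$$|G(\lambda)|\le(1+3X)\,e^{X|\operatorname{Im}\lambda|}.\tag{1}$$

Let $\rho=\sqrt8\cosh(1/4)$. On the disk $|\zeta|<1$ define

$$\lambda(\zeta)=\frac{2\rho\zeta}{1+\zeta^2},\qquad E(\zeta)=\exp\left(-X\rho\,\frac{1-\zeta^2}{1+\zeta^2}\right),\qquad H(\zeta)=G(\lambda(\zeta))E(\zeta).$$

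On this disk,

$$|\operatorname{Im}\lambda(\zeta)|=\rho\,\frac{2|\operatorname{Im}\zeta|(1-|\zeta|^2)}{|1+\zeta^2|^2}\le\rho\,\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=\rho\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}.$$

Together with (1), this gives $|H|\le1+3X$. The function $H$ is even and analytic, so by Cauchy's estimate $H(\zeta)=\sum_lH_l(x)\zeta^{2l}$ with $|H_l(x)|\le1+3X$.

At $\zeta_0=e^{-1/4}$ we have $\lambda(\zeta_0)=\sqrt8$ and $E(\zeta_0)^{-1}=e^{\sqrt8\sinh(1/4)X}\le e^{0.7145X}$. Summing the geometric tail,

$$\Big|e^{-3\mathrm ix}-E(\zeta_0)^{-1}\sum_{l\le R}H_l(x)\zeta_0^{2l}\Big|\le2(1+3X)\,e^{0.7145X-R/2}.\tag{2}$$

It remains to identify the coefficients. Near $\zeta=0$ take the branch $\mu=1+O(\zeta^2)$. Then $H=e^{-\mathrm ix}B_1+e^{\mathrm ix}B_2$, where

$$B_1=\tfrac12(1+3/\mu)\,e^{-\mathrm ix(\mu-1)}E(\zeta),\qquad B_2=\tfrac12(1-3/\mu)\,e^{\mathrm ix(\mu-1)}E(\zeta).$$

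Because $\mu-1=O(\zeta^2)$, the coefficient $B_{j,l}(x)$ of $\zeta^{2l}$ in $B_j$ is a polynomial in $x$ of degree at most $l$. Set

$$A_j(x)=E(\zeta_0)^{-1}\sum_{l\le R}B_{j,l}(x)\zeta_0^{2l}.$$

Multiplying the expression inside (2) by $e^{3\mathrm ix}$ proves the first claim.

For the second, there is a disk about $0$ of absolute constant radius on which $\mu$ is analytic and $|\mu-1|\le1/2$. There $|E|\le1$, so $|B_j|=O(e^{|x|/2})$ for every real $x$. Cauchy's estimate gives $|B_{j,l}(x)|\le e^{O(1+l+|x|)}$. ∎

### 2.2 Digits and Interpolation

Fix an odd constant $b\ge2001$; implicit constants may depend on it. For a sufficiently large integer $m$, set

$$L=b^m,\quad h=\frac{b-1}2,\quad X=0.2623\,bm,\quad R=\lfloor0.385\,bm\rfloor,$$

$$c=\frac{0.078}{\ln b},\qquad\beta=\frac{b}{200\ln b}.$$

The next lemma lets us express the phase $q\xi$, apart from a few possible corrections, as an inner product of two short vectors.

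**Lemma 2.**

1. *For every real $\xi$ there are $t\in[b]$ and $\mathbf z\in[-\frac12,\frac12)^m$ with $b^i\xi\equiv z_i+t/b\pmod1$ for all $i\in[m]$, and $\|\mathbf z\|_2^2\le m(1+2/b^2)/12$.*
2. *There is a set $\mathcal O$ of at most $2b$ integers such that every $q\in[L]$ can be written as $q=o+\sum_{i\in[m]}(v_i-h)b^i$, with $o\in\mathcal O$, $\mathbf v\in[b]^m$ and $\|\mathbf v-h\mathbf 1\|_2\le\sqrt m\,(b/\sqrt{12}+1)$.*

*Proof.* For the first part, each $t$ determines $\mathbf z$. When $t$ is uniform, $z_i$ is uniform on $b$ points spaced $1/b$ apart, whose mean has magnitude at most $1/(2b)$. Hence

$$\mathbb E[z_i^2]\le\frac{1-b^{-2}}{12}+\frac1{4b^2}=\frac{1+2/b^2}{12},$$

and some $t$ satisfies the bound.

For the second part, let $q_i$ be the base-$b$ digits of $q$, and let $J=\sum_{i\in[m]}b^i$. By averaging, some $t\in[b]$ satisfies

$$\sum_i\big(((q_i+t)\bmod b)-h\big)^2\le mb^2/12.$$

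Let $\mathbf v$ be the digit vector of $(q+tJ)\bmod L$. Every carry is $0$ or $1$, so $|v_i-h|\le|((q_i+t)\bmod b)-h|+1$. This holds also when a carry turns $b-1$ into $0$. The triangle inequality gives the norm bound. Finally, $o$ is either $(h-t)J$ or $(h-t)J+L$. ∎

The degree $R$ is well below $hm$, the average digit sum. This is the source of our saving. Write $|\mathbf u|=\sum_iu_i$ and let $U=\{\mathbf u\in[b]^m:|\mathbf u|\le R\}$.

**Lemma 3.** *We have $|U|\le L^{1-c}$. For every $\mathbf v\in[b]^m$ there are integers $\lambda_{\mathbf v,\mathbf u}$, of magnitude at most $3^{bm}$, such that*

$$f(\mathbf v)=\sum_{\mathbf u\in U}\lambda_{\mathbf v,\mathbf u}f(\mathbf u)$$

*for all polynomials $f$ in $m$ variables of total degree at most $R$.*

*Proof.* For $u$ uniform in $[b]$ and $s>0$,

$$\mathbb E\,e^{-s(u-h)}=\frac{\sinh(bs/2)}{b\sinh(s/2)}\le e^{b^2s^2/24}.$$

By the Chernoff argument, the fraction of $\mathbf u\in[b]^m$ with $|\mathbf u|\le hm-\gamma bm$ is at most $e^{-6\gamma^2m}$. Since $b\ge2001$, every element of $U$ meets this condition with $\gamma=0.1147$. Thus $|U|\le Le^{-0.078m}=L^{1-c}$.

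In multi-index notation, Newton's interpolation formula reads

$$f(\mathbf v)=\sum_{\mathbf 0\le\mathbf w\le\mathbf v}\binom{\mathbf v}{\mathbf w}\sum_{\mathbf 0\le\mathbf u\le\mathbf w}(-1)^{|\mathbf w|-|\mathbf u|}\binom{\mathbf w}{\mathbf u}f(\mathbf u).$$

The inner sum is a finite difference of order $|\mathbf w|$, so it vanishes when $|\mathbf w|>R$. The remaining terms involve only $\mathbf u\in U$. Their coefficients have total magnitude at most $\sum_{\mathbf w}\binom{\mathbf v}{\mathbf w}2^{|\mathbf w|}=3^{|\mathbf v|}$. ∎

### 2.3 Reading a Coordinate from Two Cyclic Shifts

For each $\xi$, let $t(\xi)$ be the least $t$ allowed by the first part of Lemma 2, and let $\mathbf z(\xi)$ be the corresponding vector. For $\mathbf u\in[b]^m$ put

$$x_{\mathbf u}(\xi)=\pi\sum_i(u_i-h)z_i(\xi).$$

For $j\in\{1,2\}$, $o\in\mathcal O$, $t\in[b]$ and $\mathbf u\in U$, define

$$F_{j,o,t,\mathbf u}(\xi)=I[t(\xi)=t]\;e(-jo\xi)\,A_j(x_{\mathbf u}(\xi)).$$

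There are $O(L^{1-c})$ such functions. Since $|x_{\mathbf u}|\le bm$, Lemma 1 bounds each of them by $L^{O(1)}$.

Given $q\in[L]$, take $o$ and $\mathbf v$ from the second part of Lemma 2, and let $\sigma=\sum_i(v_i-h)$. As the numbers $v_i-h$ are integers,

$$e(q\xi)=e(o\xi)\,e(t(\xi)\sigma/b)\,e^{2\mathrm ix_{\mathbf v}(\xi)}.$$

For fixed $\xi$, the value $A_j(x_{\mathbf v}(\xi))$ is a polynomial in $\mathbf v$ of total degree at most $R$. Lemma 3 therefore gives

$$A_j(x_{\mathbf v}(\xi))\,e^{2\mathrm ijx_{\mathbf v}(\xi)}=e(jq\xi)\sum_{t\in[b]}\sum_{\mathbf u\in U}e(-jt\sigma/b)\,\lambda_{\mathbf v,\mathbf u}\,F_{j,o,t,\mathbf u}(\xi).\tag{3}$$

By Cauchy–Schwarz and Lemma 2, for every $\xi$,

$$|x_{\mathbf v}(\xi)|\le\frac{\pi bm}{12}\Big(1+\frac{\sqrt{12}}b\Big)\sqrt{1+2/b^2}\le X.$$

Also $0.7145X-R/2\le-0.00508\,bm+1/2$. So by Lemma 1, for large $m$ the sum of (3) over $j=1,2$ differs from $1$ by at most $e^{-bm/200}=L^{-\beta}$.

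Let the sketch matrix $W$ have one row $\mathbf y\mapsto\sum_kF(k/N)Y_k$ for each of our functions $F$. Its entries are bounded by $\sup|F|$, and it does not depend on $q$. Let $\mathbf g_{j,q}$ be the row vector of the coefficients $e(-jt\sigma/b)\lambda_{\mathbf v,\mathbf u}$ in (3), padded with zeros. Evaluating (3) at $\xi=k/N$, multiplying by $Y_k$, and summing over $k$ and $j$ proves the following.

**Theorem 1.** *Let $L=b^m$ with $m$ sufficiently large, and let $N\ge1$. There are a matrix $W$ with $O(L^{1-c})$ rows and row vectors $\mathbf g_{j,q}$, all with entries of magnitude $L^{O(1)}$, such that for every $q\in[L]$ and $\mathbf y\in\mathbb C^N$,*

$$\big|y_0-\mathbf g_{1,q}W\,\mathrm{CS}_q(\mathbf y)-\mathbf g_{2,q}W\,\mathrm{CS}_{2q}(\mathbf y)\big|\le L^{-\beta}\|\mathbf y\|_2.$$

Neither $W$ nor the vectors $\mathbf g_{j,q}$ need to be stored. For $N=O(L)$, each entry is a sum of polynomially many explicit terms, and the $A_j$ come from power series with $O(\log L)$ terms. Any entry can thus be computed to inverse polynomial accuracy in polynomial time and polylogarithmic space.

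## 3 Periodicity

From now on, choose $b$ so that

$$0.98\,\beta>C+0.99.\tag{4}$$

This is possible with $c=\Omega(1/\log(C+2))$. For $C=1/4$ we take $b=2001$, which gives $\beta>1.31$ and $c>0.0102$. In all cases $c<0.02$.

### 3.1 Interior and Boundary Differences

Windows of a periodic signal are ordinary shifts of one another, whereas Theorem 1 needs cyclic shifts. We bridge this gap with a taper that can be positioned after sketching.

**Lemma 4.** *For $L$ as in Theorem 1, there is an integer matrix $S$ with $O(L^{1-c}\log L)$ rows and entries of magnitude $L^{O(1)}$ that has the following property. Let $q\in[L]$, let $\mathbf y=(y_i)_{|i|\le10L}$ be real, and put $\mathbf y^{(j)}=(y_{i+jq})_{|i|\le8L}$. From $q$, $S\mathbf y^{(1)}$ and $S\mathbf y^{(2)}$, one can compute $y_0$ with error at most $5L^{1/2-\beta}\|\mathbf y\|_\infty$.*

*Proof.* Let $N=16L+1$ and represent residues modulo $N$ by $-8L,\dots,8L$. For an integer $\nu$ chosen below, define the $N$-periodic taper

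$$\omega(i)=\cos^{2\nu}(\pi i/N)=4^{-\nu}\sum_{|l|\le\nu}\binom{2\nu}{\nu+l}e(li/N).\tag{5}$$

For $|i|\le8L$ put $\tilde y_i=\omega(i)y_i$ and $\tilde y^{(j)}_i=\omega(i+jq)y_{i+jq}$. Note that $\tilde y_0=y_0$.

The vectors $\tilde{\mathbf y}^{(j)}$ and $\mathrm{CS}_{jq}(\tilde{\mathbf y})$ agree at $i$ unless $8L<i+jq<10L$. In that case $\omega(i+jq)\le\sin^{2\nu}(\pi/8)\le4^{-\nu}$, so the two entries differ by at most $2\cdot4^{-\nu}\|\mathbf y\|_\infty$. By Theorem 1,

$$\Big|y_0-\sum_{j=1}^2\mathbf g_{j,q}W\tilde{\mathbf y}^{(j)}\Big|\le\big(\sqrt N\,L^{-\beta}+L^{O(1)}4^{-\nu}\big)\|\mathbf y\|_\infty.$$

For a suitable $\nu=O(\log L)$, this is at most $4.5L^{1/2-\beta}\|\mathbf y\|_\infty$.

By (5), $W\tilde{\mathbf y}^{(j)}$ is a linear combination of the vectors $W\operatorname{diag}(e(li/N))_i\,\mathbf y^{(j)}$ for $|l|\le\nu$. The coefficients have magnitude at most $1$, and only they depend on $q$. To form $S$, stack the real and imaginary parts of these $2\nu+1$ matrices, scale by a large constant power of $L$, and round. The estimate is a linear form with polynomially bounded coefficients, so rounding adds at most $0.5L^{1/2-\beta}\|\mathbf y\|_\infty$ to the error. ∎

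For a candidate period $p\le n/2$, let $\delta_i=a_{i+p}-a_i$ for $i\in[n-p]$. Put $\ell=\lceil\sqrt n\,\rceil$. We call the first $\ell$ entries of $\boldsymbol\delta$ its *head*, the last $\ell$ entries its *tail*, and the rest its *interior*.

The interior can be checked with Karp–Rabin fingerprints [13] and two sets of shifts as in [6, Sect. 4.1]. Fix a polynomially bounded prime $Q>\max(n^4,4M)$.

**Lemma 5.** *For each $p\le n/2$ there is an interval $J_p\subseteq[n-p]$ that contains all interior indices and for which the following holds. For every nonzero $r\in\mathbb F_Q$, a single linear sketch of $\tilde O(\sqrt n)$ bits determines $\sum_{i\in J_p}\delta_ir^i\bmod Q$ for all $p\le n/2$.*

*Proof.* Store $\Phi(t)=\sum_{i<t}a_ir^i\bmod Q$ for those $t\in\{0,\dots,n\}$ with $t\le\ell$, $t\ge n-\ell$, or $\ell\mid t$. Choose $i_0\in[\ell]$ with $\ell\mid i_0+p$, and let $i_1$ be the largest multiple of $\ell$ not exceeding $n-p$. The interval $J_p=[i_0,i_1)$ contains the interior, and

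$$\sum_{i\in J_p}\delta_ir^i=r^{-p}\big(\Phi(i_1+p)-\Phi(i_0+p)\big)-\big(\Phi(i_1)-\Phi(i_0)\big).$$

All four values on the right are stored. ∎

The head and tail are where the second repetition is needed.

**Lemma 6.** *For every $\mathbf w\in\{0,1\}^\ell$ there is a deterministic linear sketch of $\tilde O(n^{1-c})$ bits with the following property. Given the sketch, any $p\le n/2$, and the interior of $\boldsymbol\delta$, one can compute $\sum_{i\in[\ell]}w_i\delta_i$ exactly. The same holds with the tail in place of the head.*

*Proof.* For $0\le t\le n-\ell$, let $f_t=\sum_{i\in[\ell]}w_ia_{t+i}$. These are integers of magnitude at most $\ell M$, and we want $f_p-f_0$.

Put $\Delta(p)=\min(p,n-2p)$. We store $f_0$, and we store $f_p$ for the $O(n^{0.98})$ candidates with $\Delta(p)<n^{0.98}$.

For every other candidate, let $L$ be the largest power of $b$ with $20L\le\Delta(p)$, and let $P=L\lceil p/L\rceil$. Then $L>n^{0.98}/(20b)\ge\ell$. For each pair $(L,P)$ that arises, apply the matrix $S$ of Lemma 4 to the two windows

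$$(f_{P+i})_{|i|\le8L}\qquad\text{and}\qquad(f_{2P+i})_{|i|\le8L}.$$

Both lie in the domain of $f$, since $20L\le\Delta(p)$. A given $L$ arises only when $p<20bL$ or $p>n/2-10bL$, so it is paired with $O(1)$ values of $P$. Summing over the powers $L$ gives $\tilde O(n^{1-c})$ counters. Each is a linear function of $\mathbf a$ with polynomially bounded integer coefficients.

To decode, put $q=P-p\in[L]$ and $y_i=f_{p+i}$ for $|i|\le10L$. The first window is $\mathbf y^{(1)}$. For the second, let $|i|\le8L$ and $t=p+2q+i$. Then

$$f_{2P+i}-y_{i+2q}=f_{t+p}-f_t=\sum_{l\in[\ell]}w_l\delta_{t+l}.$$

All these differences are interior, because

$$\ell\le p-8L\le t+l<p+10L+\ell\le n-p-\ell.$$

The second window therefore differs from $\mathbf y^{(2)}$ by a known vector, and by linearity we obtain $S\mathbf y^{(2)}$.

Lemma 4 now estimates $y_0=f_p$ with error at most

$$5L^{1/2-\beta}\ell M=O(n^{C+0.99-0.98\beta}).$$

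By (4) this is below $1/2$ for large $n$, so rounding recovers $f_p$.

For the tail, apply the same construction to the reversed signal. Reversal negates and reverses $\boldsymbol\delta$, so it exchanges head and tail and maps the interior to itself. ∎

### 3.2 Determining Periodicity: Noiseless Case

Maintain the sketch of Lemma 5 for a uniformly random nonzero $r$. Also maintain the head and tail sketches of Lemma 6 for $\lceil3\log_2n\rceil$ independent uniform vectors $\mathbf w$.

To test $p$, first reject if the fingerprint from Lemma 5 is nonzero. Otherwise run the decoders of Lemma 6, supplying an all-zero interior, and accept if they all return zero.

A true period is always accepted. Now suppose $p$ is not a period.

- If the interior is nonzero, the fingerprint is a nonzero polynomial in $r$ of degree less than $n$. It vanishes with probability at most $n/(Q-1)\le n^{-3}$.
- If the interior is zero, the decoders are correct, and the head or the tail is nonzero. Each $\mathbf w$ reveals this with probability at least $1/2$, so $p$ is accepted with probability at most $n^{-3}$.

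A union bound over $p$ gives our main result.

**Theorem 2.** *For every constant $C\ge0$ there is $c=\Omega(1/\log(C+2))$ for which the following holds. A linear sketch of $\tilde O(n^{1-c})$ bits determines all periods $p\le n/2$ of an integer signal with $|a_i|\le n^C$, with probability at least $1-n^{-2}$. For $|a_i|\le n^{1/4}$, the size is $O(n^{0.99})$. The algorithm makes one pass in the turnstile model and has polynomial update and decoding time.*

### 3.3 Distance from Periodicity: Noisy Case

We first show how to compute small distances exactly.

**Lemma 7.** *For $1\le k\le n$, there is a deterministic linear sketch of $\tilde O(kn^{1-c})$ bits from which $\mathrm D_p(\mathbf a)$ can be computed in polynomial time, for every $p\le n/2$ such that $\boldsymbol\delta$ has at most $k$ nonzero entries.*

*Proof.* Let $\theta$ generate $\mathbb F_Q^*$. We use Reed–Solomon syndrome decoding [14]: a vector $\mathbf x$ over $\mathbb F_Q$ of length at most $n$, with at most $k$ nonzero entries, can be recovered from the sums $\sum_ix_ir^i$ for $r=\theta^0,\dots,\theta^{2k-1}$. This takes polynomial time and $\tilde O(k)$ space.

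Applying Lemma 5 to these $2k$ values of $r$ recovers $\boldsymbol\delta$ on $J_p$ modulo $Q$. Since $|\delta_i|\le2M<Q/2$, we learn the interior exactly.

For each such $r$, binary expansion writes $(r^i\bmod Q)_{i\in[\ell]}$ as an integer combination of $O(\log n)$ vectors in $\{0,1\}^\ell$. Lemma 6 for these vectors supplies the $2k$ sums needed to recover the head. The tail is recovered likewise.

Finally, $\boldsymbol\delta$ gives all differences between entries of $\mathbf a$ in the same residue class modulo $p$. These determine $\mathrm D_p(\mathbf a)$ through identity (6) below. ∎

For large distances we can afford to ignore a few coordinates. Let $d=\lfloor n/p\rfloor$, and let $n_i\in\{d,d+1\}$ be the number of indices in $[n]$ congruent to $i$ modulo $p$. The nearest periodic signal replaces each residue class by its mean. The pairwise formula for variance then gives

$$\mathrm D_p(\mathbf a)^2=\sum_{j=1}^d\ \sum_{i\in[n-jp]}\frac{(a_{i+jp}-a_i)^2}{n_i}.\tag{6}$$

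Let $\epsilon\le1/2$, and call $\sum_{i\in J}(a_{i+s}-a_i)^2$ an *interval sum* when $J$ is an interval. If $d\ge1/\epsilon$, replace every $n_i$ by $d$, which increases (6) by a factor of at most $1+\epsilon$. If $d<1/\epsilon$, split each inner sum into at most $2d$ intervals on which $n_i$ is constant. Either way, we obtain a nonnegative combination of interval sums with total weight at most $2/\epsilon$.

Put $\tau=\lceil n^{1/300}\rceil$. Consider the blocks of $\mathbf a$ of length $\tau^2$ whose starting position $t$ satisfies $\tau\mid t$ or $(t\bmod\tau^2)<\tau$. There are $O(n/\tau)$ of them. Apply one Tug-of-War matrix [2], with $O(\epsilon^{-2}\log n)$ rows, to each block. With probability at least $1-n^{-2}$, this estimates the squared distance between every two blocks within a factor $1\pm\epsilon$.

Given an interval sum, choose $i_0\in[\tau]$ with $\tau\mid i_0+s$. Consider the blocks contained in $J$ that start at positions congruent to $i_0$ modulo $\tau^2$. These blocks and their translates by $s$ have all been sketched. They are disjoint and cover all but at most $2\tau^2$ indices of $J$, and each omitted term is at most $4M^2$. We thus obtain an estimate $Z$ with

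$$(1-\epsilon)\,\mathrm D_p(\mathbf a)^2-\Gamma\le Z\le(1+\epsilon)^2\,\mathrm D_p(\mathbf a)^2,\qquad\text{where }\Gamma=16\tau^2M^2/\epsilon.$$

If $Z\ge\Gamma/\epsilon$, then $\sqrt Z$ is within a factor $1+O(\epsilon)$ of $\mathrm D_p(\mathbf a)$, and we return it.

Otherwise $\mathrm D_p(\mathbf a)^2\le3\Gamma/\epsilon$. Subtracting a signal with period $p$ leaves $\boldsymbol\delta$ unchanged, so $\|\boldsymbol\delta\|_2\le2\mathrm D_p(\mathbf a)$. As $\boldsymbol\delta$ is integral, it has at most $k=\lceil12\Gamma/\epsilon\rceil$ nonzero entries. Lemma 7 then gives the exact distance.

We may assume $M/\epsilon\le n^{1/4}$, since otherwise the bound below allows us to store the signal. We can therefore take $c>0.01$, and the total space is

$$\tilde O\big(\epsilon^{-2}n/\tau+\epsilon^{-2}M^2\tau^2n^{0.99}\big)=\tilde O\big(\epsilon^{-2}M^2n^{299/300}\big).$$

Rescaling $\epsilon$ by a constant proves the following.

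**Theorem 3.** *Let $0<\epsilon\le1/2$. For integer signals with $|a_i|\le M$, a linear sketch of $O(\epsilon^{-2}M^2n^{0.997})$ bits $(1+\epsilon)$-approximates $\mathrm D_p(\mathbf a)$ for all $p\le n/2$ simultaneously, with probability at least $1-n^{-2}$. The algorithm makes one pass in the turnstile model and has polynomial update and decoding time.*

## 4 Lower Bounds

We prove our lower bounds in a distributed model. The indices are split into fixed intervals, each held by one site. The sites share random bits with a coordinator, and each sends it one message of at most $s$ bits. A linear sketch of $s$ bits gives such a protocol: every site sketches its own part padded with zeros, and the coordinator adds the results.

Fix $\alpha>1$ and let $d=\lfloor\alpha\rfloor$. The next lemma adapts the encoding argument used for Sum-Index [5, 15].

**Lemma 8.** *There is $\gamma=\gamma(\alpha)>0$ such that the following holds for large $n$ and $1\le K\le\gamma n$. For a function $q:[K]\to[K]$, put $T_j=\{jq(k)-k:k\in[K]\}$. For a suitable partition among $d+1$ sites, every protocol that solves $\mathrm{Rep}_\alpha$ on binary signals with probability at least $2/3$ satisfies*

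$$s\sum_{j=1}^d|T_j|=\Omega(K).$$

*Proof.* Let $p_0=\lfloor\frac n2(\frac1{d+1}+\frac1\alpha)\rfloor$. For $0\le j\le d$, site $j$ holds the indices of $[n]$ in

$$I_j=[\,jp_0-K,\ (j+1)p_0-K\,).$$

Given $\mathbf y\in\{0,1\}^K$ and $k\in[K]$, put $p=p_0+q(k)$. Start from an all-zero sequence indexed by $\mathbb Z$. For $j=0,\dots,d$, write a copy of the word $\mathbf y\,0\,1^{K+1}0$ starting at position $jp-k$. Let $\mathbf a$ be the restriction to $[n]$, with $a_0$ overwritten by $0$.

Since $1/(d+1)<1/\alpha\le1/d$ and $\alpha>1$, a small enough $\gamma$ ensures that:

- the intervals $I_j$ cover $[n]$, and copy $j$ lies in $I_j$ and ends before position $n$;
- $p\le n/\alpha$ and $(d+1)p-k\ge n$;
- $n/\alpha+2K+3\le n$.

If $y_k=0$, overwriting changes nothing and $p$ is a period. Conversely, suppose $p'\le n/\alpha$ is a period. The marker $01^{K+1}0$ occurs once in each copy and nowhere else. The marker of copy $0$, moved right by $p'$, still lies inside the signal. Hence $p'=jp$ for some $1\le j\le d$, and $y_k=a_{jp}=a_0=0$. The answer to $\mathrm{Rep}_\alpha$ therefore reveals $y_k$.

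The input of site $j\ge1$ depends only on $\mathbf y$ and the offset $jq(k)-k$. The input of site $0$ depends only on $k$ and $y_{k+1},\dots,y_{K-1}$. Let $\Pi$ list the message of every site $j\ge1$ for every offset in $T_j$. Given the shared randomness, $\Pi$ and $y_{k+1},\dots,y_{K-1}$ let us guess $y_k$ with probability at least $2/3$.

Take $\mathbf y$ uniform, and let $H_2$ be the binary entropy function. By Fano's inequality and the chain rule, the entropy of $\mathbf y$ given $\Pi$ and the randomness is at most $H_2(1/3)K$. So $\Pi$ must have $\Omega(K)$ bits. ∎

It remains to choose $q$ so that the sets $T_j$ are small.

*One repetition ($d=1$).* Take $K=\lfloor\gamma n\rfloor$ and $q(k)=k$. Then $|T_1|=1$, so $s=\Omega(n)$. Here the argument needs only a message from site $1$ to site $0$. After reversing the signal, site $1$ holds a prefix, so the bound applies even to one-pass time-series algorithms.

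*Two repetitions ($d=2$).* Take $K=\lfloor\gamma n\rfloor$ and $\tau=\lceil\sqrt K\rceil$. Write $k=2\tau k_1+k_0$ with $k_0\in[2\tau]$, and set $q(k)=\tau k_1+k_0$. Then $q(k)-k=-\tau k_1$ and $2q(k)-k=k_0$. Both sets have size $O(\sqrt K)$, so $s=\Omega(\sqrt n)$.

*More repetitions.* We use a digit construction of the kind familiar from the arithmetic Kakeya problem [12]. Let $K=(d+1)^m$ be the largest power of $d+1$ not exceeding $\gamma n$. Obtain $q(k)$ by replacing each nonzero base-$(d+1)$ digit $k_i$ of $k$ with $1$. Then

$$jq(k)-k=\sum_i\big(j\,I[k_i\ne0]-k_i\big)(d+1)^i.$$

For $1\le j\le d$, the digits $k_i=0$ and $k_i=j$ both give the coefficient $0$. Each coefficient thus takes at most $d$ values, and $|T_j|\le d^m$.

**Theorem 4.** *Fix $\alpha>1$ and let $d=\lfloor\alpha\rfloor$. A linear sketch that solves $\mathrm{Rep}_\alpha$ on binary signals with probability at least $2/3$ needs $\Omega(n)$ bits if $d=1$, $\Omega(\sqrt n)$ bits if $d=2$, and $\Omega(n^{1-\log_{d+1}d})$ bits for every $d$.*

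The same bounds hold for approximating all of the distances $\mathrm D_p(\mathbf a)$ with $p\le n/\alpha$ within any multiplicative factor, since such approximations identify the distances that are zero.

## 5 Conclusion

For polynomially bounded integer signals, two repetitions are necessary and sufficient for a sublinear linear sketch to recognize periodicity. The threshold is the same as in the time-series model, but the space needed at the threshold rises from polylogarithmic to polynomial.

We have not determined the optimal exponent. For binary signals and $\alpha=2$, it lies between $1/2$ and $0.99$. It is also open whether the saving in Theorem 2 can be made independent of the polynomial bound on the entries; an exact version of Theorem 1 over finite fields would be a natural first step. Finally, Theorem 3 is sublinear only for small entries, because it uses integrality to turn a small distance into few mismatches. Extending it to all polynomially bounded signals seems to call for a decoder that tolerates dense noise between the two windows.
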